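\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Gg}{{\mathcal G}}
\newcommand{\Ee}{{\mathcal E}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\jj}{{\mathbf j}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[A nonlocal Weyl law]{A nonlocal Weyl law for the equation of conditional expectation}
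\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We measure the ill-posedness of the integral equation that Vapnik, Izmailov and L\^e use to estimate conditional expectations. For every input distribution on a compact smooth $n$-dimensional submanifold of $\R^d$, we prove that the singular values of this equation satisfy $ks_k/\log^{n-1}k\to\kappa$, and we compute $\kappa$. The constant is nonlocal. It is a trace along orbits generated by the coordinate projections, which for a strictly convex plane curve are the orbits of the chess billiard. From this we obtain the exact asymptotic minimax risk for estimating a conditional expectation under a source condition.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For a compact operator $T$ between Hilbert spaces, let $s_1(T)\ge s_2(T)\ge\cdots$ be its singular values, and let $N(t,T)$ be the number of those that exceed $t$. For $x\in\R^d$ and $B\subset\{1,\dots,d\}$, write $x_B=\pi_B(x)=(x_i)_{i\in B}$. Inequalities between vectors are meant coordinatewise, and $|E|$ is the Lebesgue measure of a set $E$.

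Let $(x,y)$ be a random labeled item whose input $x$ has law $\mu$, carried by a compact set $\Xx$ in the interior of a rectangle $Q=\prod_i[\alpha_i,\beta_i]\subset\R^d$. If $g(y)$ is square integrable, then the conditional expectation $r(x)=\E(g(y)\mid x)$ solves
\begin{equation}\label{eq:main}
(A_\mu r)(a)\coloneqq\int_\Xx\one_{\{x\le a\}}\,r(x)\,d\mu(x)=\E\big(\one_{\{x\le a\}}\,g(y)\big),\qquad a\in Q .
\end{equation}
Vapnik and Izmailov \cite{VI} proposed to estimate $r$ by regularizing the empirical form of \eqref{eq:main}. L\^e \cite{Le} proved the consistency of such an estimator when $\Xx$ is a compact smooth submanifold. The equation is ill-posed because $A_\mu:L^2(\mu)\to L^2(Q,\nu)$ is a Hilbert--Schmidt operator, where $\nu$ is the normalized Lebesgue measure \cite[proof of Lemma 3.1]{Le}. We ask \emph{how ill-posed it is, and which features of $\Xx$ and $\mu$ decide this.}

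The substitution $x_i\mapsto(\beta_i-x_i)/(\beta_i-\alpha_i)$ turns the adjoint of $A_\mu$ into
\[
T_\mu:L^2([0,1]^d)\to L^2(\mu),\qquad (T_\mu h)(x)=\int_{[0,x]}h(a)\,da .
\]
From now on we work with $T_\mu$, and $\mu$ is a Borel measure on $(0,1)^d$ of mass $\|\mu\|\le1$. The kernel of $T_\mu T_\mu^*$ is $\prod_i\min(x_i,x_i')$, the covariance of the Brownian sheet.

The asymptotics of $s_k(T_\mu)$ are known on an interval \cite{Krein}, for continuous densities on the whole cube \cite{KNN}, and for certain products of self-similar measures \cite{KN,Ras}. For Lebesgue measure on the cube the order is $k^{-1}\log^{d-1}k$, see \cite{HFP}. A curved submanifold has no product structure, and we know of no earlier result even for a circle.

We show that for every $\mu$ on every compact smooth submanifold of dimension $n$,
\[
s_k(T_\mu)=\big(\kappa+o(1)\big)\,\frac{\log^{n-1}k}{k},
\]
where $\kappa>0$ unless $\mu$ is singular with respect to the volume of $\Xx$. So the order depends only on the intrinsic dimension. The constant, unlike that of a classical Weyl law, is not the integral of a local density. The reason is that $\prod_i\min(x_i,x_i')$ is singular whenever $x$ and $x'$ share a coordinate, however far apart they are. High frequencies therefore pass between distant parts of $\Xx$, and $\kappa$ is determined by the whole orbits of this process.

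In Section \ref{sec:bound} we bound the singular values under a box counting assumption alone (Theorem \ref{thm:bound}). In Section \ref{sec:weyl} we define $\kappa$, prove the Weyl law, show that it is nonlocal, and compare it with earlier work (Theorem \ref{thm:weyl}, Corollary \ref{cor:local}, Remarks \ref{rem:examples}, \ref{rem:compare}). In Section \ref{sec:est} we apply it to the estimation of $r$ (Theorem \ref{thm:minimax}). Appendix \ref{sec:trace} is devoted to the trace formula behind the Weyl law, Lemma \ref{lem:trace}.

\section{A bound in terms of the intrinsic dimension}\label{sec:bound}

Fix an integer $n\ge1$ and put
\[
\Lambda(t)\coloneqq t^{-1}\log^{n-1}(1/t),\qquad
\Delta(T)\coloneqq\limsup_{t\to0}\frac{N(t,T)}{\Lambda(t)} .
\]
We shall use Ky Fan's inequality
\begin{equation}\label{eq:fan}
N(t_1+t_2,T_1+T_2)\le N(t_1,T_1)+N(t_2,T_2).
\end{equation}
It implies $\Delta(T_1+\dots+T_q)\le q\sum_i\Delta(T_i)$.

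In the Haar basis of $L^2[0,1]$, the functions attached to dyadic intervals of length $2^{-j}$ are said to have \emph{level} $j$. The constant function is included in level $0$. For $\jj\in\N_0^d$, let $P_\jj$ be the orthogonal projection onto the span of the tensor products with levels $j_1,\dots,j_d$, and let $|\jj|=\sum_ij_i$. Let $P^L$ be the sum of those $P_\jj$ for which more than $n$ entries of $\jj$ are at least $L$.

\begin{theorem}\label{thm:bound}
1) Let $d\ge n$, $0\le\theta<1$ and $C_0\ge1$. Assume that for each $l\ge0$ at most $C_02^{(n+\theta)l}$ dyadic cubes of side $2^{-l}$ have positive $\mu$-measure. Then, with $C=C(d,\theta,C_0)$,
\[
s_k(T_\mu)\le C\,\frac{\log^{n-1}(k+1)}{k},\qquad
\Delta(T_\mu P^L)\le C\,2^{-(1-\theta)L/2}.
\]

2) If $d<n$, then $\Delta(T_\mu)=0$ for every $\mu$.

3) If $d=n$ and $\mu$ is carried by a Borel set $E$, then $\Delta(T_\mu)\le C(n)|E|^{1/2}$.
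\end{theorem}

\begin{proof}
The primitive of a Haar function of level $j$ vanishes outside its interval and is bounded by $2^{-j/2}$. Let $M_\jj$ be the number of dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$ that have positive measure. Then $T_\mu P_\jj$ has rank at most $2^dM_\jj$ and squared Hilbert--Schmidt norm at most $2^d\|\mu\|2^{-|\jj|}$. Since $N(t,T_1+T_2)\le\operatorname{rank}T_1+t^{-2}\|T_2\|_{HS}^2$, every set $\mathcal J\subset\N_0^d$ satisfies
\begin{equation}\label{eq:count}
N\Big(t,T_\mu\sum_{\jj\in\mathcal J}P_\jj\Big)\le2^d\sum_{\jj\in\mathcal J}\min\big(M_\jj,\;t^{-2}\|\mu\|2^{-|\jj|}\big).
\end{equation}
For $a,a'>0$ we also have
\begin{equation}\label{eq:sum}
\sum_{\jj\in\N_0^n}\min\big(a2^{|\jj|},a'2^{-|\jj|}\big)\le C(n)\sqrt{aa'}\,\log^{n-1}(3+a'/a).
\end{equation}
Indeed, there are at most $(l+1)^{n-1}$ terms with $|\jj|=l$, and each equals $\sqrt{aa'}\,2^{-|l-l_0|}$, where $l_0=\frac12\log_2(a'/a)$.

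1) At the cost of a factor $d!$, consider only $j_1\ge\dots\ge j_d$, and set $j_{d+1}=0$. Write $\jj=(\jj',\jj'')$ with $\jj'\in\N_0^n$. A dyadic cube of side $2^{-j_{n+1}}$ meets $2^{|\jj'|-nj_{n+1}}$ boxes of shape $\jj$. Hence
\[
M_\jj\le C_02^{|\jj'|+\theta j_{n+1}}\le C_02^{|\jj'|+\theta|\jj''|}.
\]
By \eqref{eq:sum}, the sum over $\jj'$ in \eqref{eq:count} is at most
\[
C\,2^{-(1-\theta)|\jj''|/2}\,t^{-1}\log^{n-1}(3+t^{-2}).
\]
Summing over all $\jj''$ gives $N(t,T_\mu)\le Ct^{-1}\log^{n-1}(3+t^{-2})$ for all $t>0$, and hence the first bound. Summing over $j_{n+1}\ge L$ gives the second.

2) Apply 1) with $d$ in place of $n$.

3) Let $E$ be compact and $a>|E|$. For some $l$, the dyadic cubes of side $2^{-l}$ that meet $E$ have total volume at most $a$. Then $M_\jj\le a2^{|\jj|}$ if $\min_ij_i\ge l$. For the other $\jj$ we use $M_\jj\le2^{|\jj|}$. They contribute $o(\Lambda(t))$ to \eqref{eq:count}, by \eqref{eq:sum} in dimension $n-1$, or trivially if $n=1$. Thus $\Delta(T_\mu)\le C(\|\mu\|\,|E|)^{1/2}$.

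For a Borel set $E$, choose a compact $E'\subset E$ with $\mu(E\setminus E')$ arbitrarily small. Apply the last bound to $\mu|_{E'}$, and to $\mu|_{E\setminus E'}$ with the compact set $[0,1]^n$.
\end{proof}

\begin{remark}
The splitting in \eqref{eq:count} is the usual one in hyperbolic cross approximation \cite{DTU}. By Theorem \ref{thm:weyl} below, the exponent $n-1$ in 1) cannot be lowered, and for $n<d$ one cannot allow $\theta=1$.
\end{remark}

\section{The Weyl law on a submanifold}\label{sec:weyl}

Let $\Xx\subset(0,1)^d$ be a compact $C^\infty$ submanifold of dimension $n\ge1$, possibly disconnected or with boundary. Let $\vol$ be its Riemannian volume, or any other measure with a smooth positive density. For a measure $\mu$ on $\Xx$ write
\[
\mu=p\,\vol+\mu_s,
\]
where $p$ is a finite Borel function and $\mu_s$ is singular with respect to $\vol$.

Unless stated otherwise, $B$ is a set of $n$ indices and $\pi_B$ is restricted to $\Xx$. Let $J_B$ be the absolute value of its Jacobian with respect to $\vol$ and Lebesgue measure. Let $U_B\subset(0,1)^B$ be the set of regular values of $\pi_B$ outside $\pi_B(\partial\Xx)$. This set is open and, by Sard's theorem, has full measure. Over it, $\pi_B$ is a covering with a locally constant finite number of sheets, possibly zero.

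An ordering $\bb=(b_1,\dots,b_n)$ of $B$ is a \emph{frame} at an interior point $x$ if $J_B(x)>0$. Its \emph{flag} is the chain of subspaces
\[
\operatorname{span}(dx_{b_1})\subset\operatorname{span}(dx_{b_1},dx_{b_2})\subset\dots\subset T_x^*\Xx .
\]
Different frames may have the same flag. Let $Z$ be the set of \emph{flagged points} $z=(x,F)$, where $F$ is the flag of some frame at $x$. Integration over $Z$ means summation over $F$ followed by integration against $\vol$. For a curve, $Z$ is simply $\Xx\setminus\partial\Xx$. We always denote the base points of $z,z'$ by $x,x'$, and the set underlying $\bb$ by $B$.

A \emph{cell} is a pair $e=(\bb,u)$ with $u\in(0,1)^B$. For $z=(x,F)$ we write $z\in e$ if $x_B=u$ and $\bb$ is a frame at $x$ with flag $F$. This relation defines a bipartite graph on flagged points and cells. The \emph{orbit} $O(o)$ of $o\in Z$ is the set of flagged points in the connected component of $o$.

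To an edge $z\in e$ we attach the germ of $\pi_B$ at $x$. Composing these germs and their inverses along a path from a vertex $v$ to a vertex $v'$ gives the germ of a diffeomorphism. We denote its absolute Jacobian by $\rho(v,v')$. Thus $\rho(z,e)=J_B(x)$ for $z\in e$, and $\rho$ is multiplicative along paths. A function is called \emph{flat} at a point if it vanishes there to infinite order.

\begin{lemma}\label{lem:good}
The base points of almost every orbit avoid any given null set. For almost every orbit, each base point $x$ has the following properties.
\begin{enumerate}
\item[(G1)] If $J_B(x)>0$, then $x_B\in U_B$.
\item[(G2)] Each form $dx_{b_1}\wedge\dots\wedge dx_{b_n}$ on $\Xx$ is either nonzero or flat at $x$.
\item[(G3)] The germ of any path between two flagged points over $x$ agrees with the identity to infinite order at $x$.
\end{enumerate}
In such a component the cells are finite, $\rho(v,v')$ does not depend on the path, and different flagged points have different base points.
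\end{lemma}

\begin{proof}
The germs of paths between flagged points are germs of countably many diffeomorphisms between open subsets of $\Xx$, namely the compositions of maps $(\pi_B|_{U'})^{-1}\circ\pi_B|_U$ with $U,U'$ taken from a countable base. These preserve null sets, which proves the first assertion.

It remains to see that (G1)--(G3) hold for almost every $x$. For (G1) this is because $\pi_B$ is a local diffeomorphism on $\{J_B>0\}$. The differential of a smooth function vanishes almost everywhere on its zero set. By induction, the function is flat almost everywhere on its zero set. Applied to the Jacobians, this gives (G2). Applied in local coordinates to the differences between our countably many diffeomorphisms and the identity, it gives (G3).

The last assertion follows from (G1) and (G3), since the germ of a path carries the flag at one end to the flag at the other.
\end{proof}

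For $c\in\ell^2(O(o))$ define
\begin{equation}\label{eq:form}
\Gg_o[c]\coloneqq\sum_{e=(\bb,u)}\rho(o,e)^2\,\Big\|\sum_{z\in e}c(z)\sqrt{\frac{p(x)}{J_B(x)}}\;\one_{[0,x_{B^c}]}\Big\|^2_{L^2([0,1]^{B^c})},
\end{equation}
where $e$ runs through the cells of the component of $o$. If $B^c$ is empty, the norm is the absolute value. As a sum of bounded nonnegative forms, $\Gg_o$ is closed on the domain where it is finite. This domain contains the basis vectors $\one_z$. Let $G_o\ge0$ be the associated self-adjoint operator. The matrix of the form is
\begin{equation}\label{eq:matrix}
\begin{split}
G_o(z,z')={}&\rho(o,z)\rho(o,z')\sqrt{p(x)p(x')}\\
&\times\sum_{e\ni z,z'}\sqrt{J_B(x)J_B(x')}\prod_{i\notin B}\min(x_i,x_i').
\end{split}
\end{equation}

\begin{theorem}[Nonlocal Weyl law]\label{thm:weyl}
For every $\Xx$ and $\mu$ as above,
\[
\lim_{k\to\infty}\frac{k\,s_k(T_\mu)}{\log^{n-1}k}=\lim_{t\to0}\frac{N(t,T_\mu)}{\Lambda(t)}=\kappa(\mu)<\infty,
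\]
where
\begin{equation}\label{eq:kappa}
\kappa(\mu)\coloneqq c_n\int_Z\big\langle G_o^{1/2}\one_o,\one_o\big\rangle\,do,\qquad
c_n\coloneqq\frac1{\pi^n\,n!\,(n-1)!}.
\end{equation}
\end{theorem}

\begin{proof}
The first limit follows from the second by inverting $\Lambda$. We prove the second in three steps: we truncate $T_\mu$, find the spectral distribution of the truncated operator, and remove the truncation.

We use complex scalars. On the torus $\T^B=(\R/\Z)^B$ put $D_i=-\ii\partial_i$ and $\Pi_B=\prod_{i\in B}|D_i|$. The elementary divisor asymptotics give, for $s>0$ and $t\to0$,
\begin{equation}\label{eq:divisor}
\#\Big\{k\in(\Z\setminus\{0\})^n:\ t\prod_i|2\pi k_i|\le s\Big\}\sim n!\,c_n\,s\,\Lambda(t).
\end{equation}

\underline{Step 1.} {\it Truncation.}
Fix $0<\eps<1/4$. We choose, in this order, an integer $L$, compact sets $K_B\subset U_B$, and a frequency cutoff $\chi$.

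The \emph{row} formed by operators $T_i$ with a common target is the operator $(h_i)\mapsto\sum T_ih_i$ on the orthogonal sum of their domains. Its singular values are determined by $\sum T_iT_i^*$.

For a set $B$ of at most $n$ indices, consider the finitely many tensor Haar functions of $x_{B^c}$ whose levels are all less than $L$. Let $\gamma_{B,a}(x)$, where $a$ runs through a finite set, be their integrals over $[0,x_{B^c}]$. If $B^c$ is empty, we take the single function $1$. Let $Vh(s)=\int_0^sh$ on $L^2[0,1]$, and let $V_L$ be $V$ preceded by the projection onto the levels $\ge L$. Sort the Haar basis of $L^2([0,1]^d)$ according to the set $B=\{i:j_i\ge L\}$. This shows that $T_\mu$ has the same singular values as the row $\widetilde T$ formed by $T_\mu P^L$ and the operators
\begin{equation}\label{eq:pieces}
L^2([0,1]^B)\to L^2(\mu),\qquad h\mapsto\gamma_{B,a}\cdot(V_L^{\otimes B}h)\circ\pi_B,\qquad\#B\le n .
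\end{equation}
We make four changes to $\widetilde T$.

(a) We delete $T_\mu P^L$. By Theorem \ref{thm:bound}(1) with $\theta=0$, the error has $\Delta\le C2^{-L/2}$.

(b) We delete the operators \eqref{eq:pieces} with $\#B<n$, and replace $V_L$ by $V$ in the others. The difference $V_L-V$ is a bounded map of finite rank into $C[0,1]$. After expanding the tensor products, the error is thus a finite sum of terms $h\mapsto\gamma\cdot(V^{\otimes B'}Yh)\circ\pi_{B'}$, with $\#B'<n$, a bounded function $\gamma$ and a bounded operator $Y$. It has $\Delta=0$ by Theorem \ref{thm:bound}(2), applied to $(\pi_{B'})_*\mu$.

(c) We multiply each remaining operator by $\one_{K_B}(x_B)$. Apply Theorem \ref{thm:bound}(3) to the restriction of $(\pi_B)_*\mu$ to the complement of $K_B$. It shows that, for fixed $L$, the error has $\Delta\to0$ as $\min_B|K_B|\to1$. We choose $K_B$ so that $\mu_s$ vanishes and $p$ is bounded on $\pi_B^{-1}(K_B)$. This is compatible with $|K_B|\to1$, because $|\pi_B(E)|\le C\,\vol(E)$ for Borel sets $E$.

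(d) We replace $V$ by the Fourier multiplier $W$ given by $W1=0$ and $W\exp(2\pi\ii ks)=(2\pi\ii k)^{-1}\exp(2\pi\ii ks)$ for $k\ne0$. The difference $W-V$ is a bounded map into the affine functions. As in (b), the error has $\Delta=0$.

Call the result $T'$. If $L$ is large enough and then the $|K_B|$ are close enough to $1$, we have $\Delta(\widetilde T-T')\le\eps^2$. Define
\[
w_{B,a}(x)\coloneqq\one_{K_B}(x_B)\sqrt{\frac{p(x)}{J_B(x)}}\;\gamma_{B,a}(x),\qquad
R_{B,a}h\coloneqq w_{B,a}\sqrt{J_B}\;h\circ\pi_B,
\]
with $w_{B,a}=0$ outside $\pi_B^{-1}(K_B)$. The functions $w_{B,a}$ are bounded, and so is the number of points in the fibers over $K_B$. By the area formula, $R_{B,a}:L^2(\T^B)\to L^2(\vol)$ is bounded. Multiplication by $\sqrt p$ maps the range of $T'$ isometrically into $L^2(\vol)$, and identifies $T'$ with the row of the operators $R_{B,a}W^{\otimes B}$.

Let $\chi\in C_c(0,\infty)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[1/M,M]$. Put $\psi(s)=s^{-2}\chi(s)^2$ and $\psi(0)=0$. The row $T_t'$ of the operators $R_{B,a}W^{\otimes B}\chi(t\Pi_B)$ satisfies $T_t'(T_t')^*=t^2S_t$, where
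\begin{equation}\label{eq:St}
S_t\coloneqq\sum_{B,a}R_{B,a}\,\psi(t\Pi_B)\,R_{B,a}^* .
\end{equation}
The part of $T'-T_t'$ with $t\Pi_B<1/M$ has rank at most $(C'/M+o(1))\Lambda(t)$, by \eqref{eq:divisor}. The remaining part has norm at most $C't/M$. Here $C'$ does not depend on $M$, and we take $M\ge C'/\eps$. Then \eqref{eq:fan} gives
\begin{equation}\label{eq:sandwich}
\begin{aligned}
N(t,T_\mu)&\le N\big((1-2\eps)^2,S_t\big)+(2\eps+o(1))\Lambda(t),\\
N(t,T_\mu)&\ge N\big((1+2\eps)^2,S_t\big)-(2\eps+o(1))\Lambda(t).
\end{aligned}
\end{equation}

\underline{Step 2.} {\it The spectral distribution of $S_t$.}
For a vertex $v$ and $\xi>0$, define a matrix on the flagged points of the component of $v$ by
\begin{equation}\label{eq:H}
H_{v,\xi}(z,z')\coloneqq\sum_{e\ni z,z'}\psi\big(\xi\rho(e,v)\big)\sum_aw_{B,a}(x)w_{B,a}(x').
\end{equation}
Its entries are uniformly bounded, and so is the number of nonzero entries in a row. Thus $H_{v,\xi}$ and $S_t$ are nonnegative operators whose norms are bounded uniformly in $v$, $\xi$ and $t$.

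\begin{lemma}\label{lem:trace}
For every integer $q\ge1$,
\[
\lim_{t\to0}\frac{\tr S_t^q}{\Lambda(t)}=c_n\int_Z\int_0^\infty\big\langle H_{o,\xi}^q\one_o,\one_o\big\rangle\,d\xi\,do<\infty .
\]
\end{lemma}

This lemma is proved in Appendix \ref{sec:trace}. Let $\omega:[0,\infty)\to[0,1]$ be continuous and vanish on $[0,1/2]$. Approximate $\omega(s)/s$ uniformly by polynomials on an interval containing all the spectra. The case $q=1$ of the lemma controls the error on both sides, and we get
\begin{equation}\label{eq:szego}
\lim_{t\to0}\frac{\tr\omega(S_t)}{\Lambda(t)}=I_\eps(\omega)\coloneqq c_n\int_Z\int_0^\infty\big\langle\omega(H_{o,\xi})\one_o,\one_o\big\rangle\,d\xi\,do .
\end{equation}

\underline{Step 3.} {\it Removing the truncation.}
Let $\eps\to0$ along a sequence. In Step 1 each of $L$, $K_B$ and $\chi$ only had to be large enough, given the previous choices. So we may assume that $L\uparrow\infty$, that the $K_B$ increase to sets of full measure, and that $\psi(s)\uparrow s^{-2}$. By Lemma \ref{lem:good}, for almost every $o$, each cell $(\bb,u)$ in the component of $o$ eventually has $u\in K_B$. By Parseval's identity in $L^2([0,1]^{B^c})$,
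\[
\langle H_{o,\xi}c,c\rangle=\sum_e\psi\big(\xi\rho(e,o)\big)\sum_a\Big|\sum_{z\in e}c(z)w_{B,a}(x)\Big|^2\ \uparrow\ \xi^{-2}\Gg_o[c]
\]
for every $c\in\ell^2(O(o))$.

If bounded nonnegative forms increase to a densely defined form, then their operators converge in the strong resolvent sense to the operator of the limit form \cite{Simon}. Hence $\omega(H_{o,\xi})\to\omega(\xi^{-2}G_o)$ strongly. In particular, the integrands below are measurable, being limits of finite sums over paths. Since $\omega(s)\le\min(1,2s)$, we have
\[
0\le\big\langle\omega(H_{o,\xi})\one_o,\one_o\big\rangle\le\min\big(1,2\xi^{-2}G_o(o,o)\big).
\]
By \eqref{eq:matrix}, the integral of the right side over $\xi$ is at most $C\sqrt{p}$ at the base point of $o$, which is integrable over $Z$. Dominated convergence, the spectral theorem, and the identity $\int_0^\infty\omega(s\xi^{-2})\,d\xi=\sqrt s\int_0^\infty\omega(\xi^{-2})\,d\xi$ now give $\kappa(\mu)<\infty$ and
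\begin{equation}\label{eq:limit}
\lim_{\eps\to0}I_\eps(\omega)=\kappa(\mu)\int_0^\infty\omega(\xi^{-2})\,d\xi .
\end{equation}

For $0<\eta<1/4$, take $\omega$ between the indicators of $[1-\eta,\infty)$ and $[1-2\eta,\infty)$. Then \eqref{eq:sandwich}, \eqref{eq:szego} and \eqref{eq:limit} yield
\[
\limsup_{t\to0}\frac{N(t,T_\mu)}{\Lambda(t)}\le(1-2\eta)^{-1/2}\kappa(\mu).
\]
Taking $\omega$ between the indicators of $[1+2\eta,\infty)$ and $[1+\eta,\infty)$, we find that the lower limit is at least $(1+2\eta)^{-1/2}\kappa(\mu)$. Letting $\eta\to0$ proves Theorem \ref{thm:weyl}.
\end{proof}

If the off-diagonal entries of $G_o$ are ignored, \eqref{eq:kappa} becomes the local expression
\[
\kappa_{\rm loc}(\mu)\coloneqq c_n\int_\Xx\sqrt{p(x)}\,\sum_F\Big(\sum_{\bb\text{ with flag }F}J_B(x)\prod_{i\notin B}x_i\Big)^{1/2}d\vol(x).
\]
We now determine when it gives the right constant.

\begin{corollary}\label{cor:local}
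1) $\kappa(\mu)>0$ if and only if $\mu$ is not singular with respect to $\vol$.

2) We have $\kappa(\mu)\le\kappa_{\rm loc}(\mu)$. Equality holds if and only if, for every $B$ and almost every $u$, the fiber $\pi_B^{-1}(u)$ contains at most one point where $p>0$.

3) If $\Xx$ has no boundary and $p>0$ almost everywhere, then $\kappa(\mu)<\kappa_{\rm loc}(\mu)$, and the set function $E\mapsto\kappa(\mu|_E)$ is not a measure.
\end{corollary}

\begin{proof}
The spectral measure of $G_o$ at $\one_o$ is a probability measure with mean $G_o(o,o)$. This mean is positive exactly where $p>0$, which proves 1).

By Jensen's inequality, $\langle G_o^{1/2}\one_o,\one_o\rangle\le G_o(o,o)^{1/2}$. Equality holds exactly when $\one_o$ is an eigenvector, that is, when $G_o(o,z)=0$ for all $z\ne o$. By \eqref{eq:matrix}, $G_o(o,z)>0$ exactly when $o$ and $z$ share a cell and $p$ is positive at both base points. Together with the area formula, this proves 2).

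If $\Xx$ has no boundary, then $\pi_B$ has degree $0$ modulo $2$, so each nonempty regular fiber has at least two points. Some $\pi_B$ has an image with nonempty interior, so the inequality in 2) is strict. Finally, partition $\Xx$ into countably many Borel sets $E_l$ such that each $\pi_B$ is injective on $E_l\cap\{J_B>0\}$. By 2), $\sum_l\kappa(\mu|_{E_l})=\kappa_{\rm loc}(\mu)>\kappa(\mu)$.
\end{proof}

\begin{remark}[Examples]\label{rem:examples}
(1) Let $n=d$. Each point has $d!$ flags and the orbits are single points. So every compactly supported $\mu$ on $(0,1)^d$, whatever its singular part, satisfies
\[
\kappa(\mu)=\frac1{\pi^d(d-1)!}\int\sqrt{p(x)}\,dx .
\]

(2) Let $\Xx=I\times\{h,h'\}\subset(0,1)^2$, where $I$ is an interval with $|I|\le1/2$ and $h<h'$. Let $\mu$ be the length measure. Then $G_o=\left(\begin{smallmatrix}h&h\\h&h'\end{smallmatrix}\right)$, and
\[
\kappa=\frac{|I|}\pi\sqrt{h+h'+2\sqrt{h(h'-h)}},\qquad
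\kappa_{\rm loc}=\frac{|I|}\pi\big(\sqrt h+\sqrt{h'}\big).
\]
Here $T_\mu T_\mu^*$ is a tensor product, so $\kappa$ can also be checked directly.

(3) On a strictly convex closed plane curve, an orbit is obtained by following horizontal and vertical chords in turn. This is the \emph{chess billiard}, which John \cite{John} used to study the Dirichlet problem for the wave equation. Consider the ellipse
\[
x_1(\theta)=a_1+r_1\cos\theta,\qquad x_2(\theta)=a_2+r_2\cos(\theta-\alpha),\qquad0<\alpha<\pi,
\]
with $\vol=d\theta$ and $\mu=d\theta/2\pi$. The chords join $\theta$ to $-\theta$ and to $2\alpha-\theta$, so $\rho(o,z)=1$. The nonzero entries of $G_o$ are given by
\begin{align*}
2\pi G_o(\theta,\theta)&=r_1|\sin\theta|\,x_2(\theta)+r_2|\sin(\theta-\alpha)|\,x_1(\theta),\\
2\pi G_o(\theta,-\theta)&=r_1|\sin\theta|\min\big(x_2(\theta),x_2(-\theta)\big),\\
2\pi G_o(\theta,2\alpha-\theta)&=r_2|\sin(\theta-\alpha)|\min\big(x_1(\theta),x_1(2\alpha-\theta)\big).
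\end{align*}
For a circle this is a $4\times4$ matrix. If $\alpha/\pi$ is irrational, it is a quasi-periodic Jacobi matrix on $\ell^2(\Z)$, and $\kappa=2\int\sqrt s\,d\mathcal N(s)$, where $\mathcal N$ is its integrated density of states.
\end{remark}

\begin{remark}[Comparison with earlier work]\label{rem:compare}
(1) For $n=d=1$, Theorem \ref{thm:weyl} is Krein's formula for a string \cite{Krein}. For $n=d\ge2$, the closest result known to us is that of Karol', Nazarov and Nikitin \cite{KNN}, who treat absolutely continuous measures with a continuous density; see also the survey \cite{NP}. Rozenblum and Tashchiyan \cite{RT} prove Weyl laws on Lipschitz surfaces for kernels that are singular on the diagonal. Their constants are local, which Corollary \ref{cor:local} excludes for the present kernel.

(2) Combining an a priori bound with asymptotics for a truncated operator is the method of Birman and Solomyak \cite{BS}. Step 2 follows the moment proof of Szeg\H o's limit theorem. The operator $G_o$ is analogous to the trajectory symbol of an operator with shifts \cite{AL}, and the integral in \eqref{eq:szego} is a trace of the kind attached to a measured equivalence relation \cite{FM}. We use $C^\infty$ smoothness through (G2) and (G3), and make no claim about submanifolds of finite smoothness.
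\end{remark}

\section{Estimating conditional expectation with the Weyl law}\label{sec:est}

Let $\mu$ be a fixed probability measure on $\Xx$ that is not singular with respect to $\vol$. We observe i.i.d. items $(x_i,y_i)$, $1\le i\le m$, with
\[
x_i\sim\mu,\qquad g(y_i)=r(x_i)+\sigma\zeta_i,
\]
where $\sigma>0$ and $\zeta_i$ is standard normal and independent of $x_i$. We impose the standard source condition for \eqref{eq:main}, namely that $r$ is the image of a vector of norm at most $1$ under the adjoint of $A_\mu$:
\[
r\in\Ee\coloneqq\{T_\mu h:\ h\text{ real},\ \|h\|_{L^2}\le1\}.
\]
Thus $\Ee$ is the restriction to $\Xx$ of the unit ball of the anchored Sobolev space of mixed smoothness one. Estimators may depend on $\mu$ and $\sigma$.

\begin{theorem}\label{thm:minimax}
As $m\to\infty$,
\[
\inf_{\hat r}\ \sup_{r\in\Ee}\ \E\|\hat r-r\|_{L^2(\mu)}^2\ \sim\ 3\left(\frac{\sigma^2\,\kappa(\mu)\,\log^{n-1}m}{2\cdot3^n\,m}\right)^{2/3}.
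\]
\end{theorem}

\begin{proof}
Write $s_k=s_k(T_\mu)$, and let $\varphi_k$ be corresponding real orthonormal eigenfunctions of $T_\mu T_\mu^*$. Then $\Ee=\{\sum\theta_k\varphi_k:\sum\theta_k^2/s_k^2\le1\}$.

\underline{Step 1.} {\it Pinsker's weights.}
Put $v=\sigma^2/m$, $\lambda_k=(1-t/s_k)_+$ and $\tau_k^2=v(s_k/t-1)_+$, where $t>0$ is determined by $\sum\tau_k^2/s_k^2=1$. Then $t\to0$ as $m\to\infty$. Since $v\lambda_k(1-\lambda_k)=t^2\tau_k^2/s_k^2$, we have
\[
\mathcal R_m\coloneqq v\sum\lambda_k=v\sum\lambda_k^2+t^2 .
\]
Let $N=N(t,T_\mu)$. By Theorem \ref{thm:weyl} and Corollary \ref{cor:local}(1), $t/s_k\to y$ whenever $k/N\to y\in(0,1]$. Hence $\sum\lambda_k\sim N/2$ and $\sum\lambda_k^2\sim N/3$. It follows that $t^2\sim vN/6$ and $\mathcal R_m\sim3t^2$. Since $N\sim\kappa\Lambda(t)$, we get $t^3\sim v\kappa\log^{n-1}(1/t)/6$, and so $\log(1/t)\sim\frac13\log m$. Therefore $\mathcal R_m$ is equivalent to the asserted expression.

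\underline{Step 2.} {\it The lower bound.}
Fix $0<\eta<1$. Draw $r=\sum_{k\le N}\theta_k\varphi_k$ with $\theta$ centered Gaussian of covariance $\Sigma=(1-\eta)\operatorname{diag}(\tau_k^2)$. Put $\Phi=(\varphi_1,\dots,\varphi_N)^\top$. By the convexity of $A\mapsto\tr A^{-1}$, the Bayes risk is
\[
\E\tr\Big(\Sigma^{-1}+\sigma^{-2}\sum_i\Phi(x_i)\Phi(x_i)^\top\Big)^{-1}\ge\tr\big(\Sigma^{-1}+v^{-1}I\big)^{-1}\ge(1-\eta)\mathcal R_m .
\]
The variable $\sum\theta_k^2/s_k^2$ is a weighted sum of independent $\chi^2_1$ variables. It has mean $1-\eta$, and its weights are at most $v/t^2=O(1/N)$. By Bernstein's inequality, $r\notin\Ee$ has probability at most $\exp(-c(\eta)N)$, and $N\ge m^{1/4}$ for large $m$.

Projecting onto the closed convex set $\Ee$, we may assume that $\hat r\in\Ee$. Then $\E\|\hat r-r\|^4$ is bounded under the prior. By the Cauchy--Schwarz inequality, the event $r\notin\Ee$ contributes $o(\mathcal R_m)$ to the average risk. So the minimax risk is at least $(1-\eta-o(1))\mathcal R_m$.

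\underline{Step 3.} {\it The upper bound.}
Let $\tilde r\in\Ee$ be a pilot estimator computed from the first $m_0$ items. Put
\[
\hat\theta_k=\langle\tilde r,\varphi_k\rangle+\frac1{m-m_0}\sum_{i>m_0}\big(g(y_i)-\tilde r(x_i)\big)\varphi_k(x_i),\qquad
\hat r=\sum_k\lambda_k\hat\theta_k\varphi_k .
\]
Given $\tilde r$, each $\hat\theta_k$ is unbiased. Since $1-\lambda_k\le t/s_k$, every $r\in\Ee$ satisfies
\begin{equation}\label{eq:upper}
\E\|\hat r-r\|_{L^2(\mu)}^2\le t^2+\frac{\sigma^2+\E\|\tilde r-r\|_{L^\infty(\mu)}^2}{m-m_0}\sum_k\lambda_k^2 .
\end{equation}
The functions in $\Ee$ are bounded by $1$. So the choice $m_0=0$, $\tilde r=0$, followed by projection onto $\Ee$, gives an estimator that is uniformly consistent in $L^2(\mu)$. The functions in $\Ee$ are also uniformly H\"older continuous, so $\Ee$ is compact in $C(\supp\mu)$. Hence this estimator is uniformly consistent in $L^\infty(\mu)$ as well. We use it as the pilot, with $m_0=\lfloor\sqrt m\rfloor$. The right side of \eqref{eq:upper} then equals $(1+o(1))\mathcal R_m$, uniformly in $r$.
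\end{proof}

\begin{remark}[Comparison with other estimates]
The passage from eigenvalues to the minimax constant is Pinsker's argument \cite{Pinsker}; for random designs see also Efromovich \cite{Ef}. The new input is Theorem \ref{thm:weyl}. For designs of full dimension, the order $(m^{-1}\log^{d-1}m)^{2/3}$ is known from Lin \cite{Lin}. Theorem \ref{thm:minimax} replaces $d$ by the intrinsic dimension and gives the exact constant. L\^e \cite{Le} assumes instead that $r$ lies in the Hilbert space of a smooth kernel, and proves consistency without knowledge of $\mu$. Theorem \ref{thm:minimax} does not describe the risk of that estimator.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:trace}}\label{sec:trace}

We test $S_t$ on wave packets whose widths in the $n$ directions are of very different orders. Such packets carry almost all of the trace, and $S_t$ moves them along an orbit according to the matrix \eqref{eq:H}.

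We first recall the strong differentiation theorem \cite{JMZ}. If $w$ is a bounded measurable function on $\R^n$, then for almost every $u$ the mean of $|w-w(u)|$ over an axis-parallel box centered at $u$ tends to $0$ with the diameter of the box. Hence almost every $x\in\Xx$ satisfies
\begin{enumerate}
\item[(G4)] each $w_{B',a}$ has this property at $x$, in each chart $\pi_B$ with $J_B(x)>0$.
\end{enumerate}
Call a cell $(\bb,u)$ \emph{good} if $u\in U_B$ and all base points in its component satisfy (G1)--(G4). Since $\pi_B$ maps null sets to null sets, Lemma \ref{lem:good} shows that $(\bb,u)$ is good for almost every $u$.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
In Steps 1--3 we fix a nonempty good cell $e_0$ and work in its component. We also fix a sequence of pairs $(t,\delta)$, where $\delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ has positive entries, such that
\begin{equation}\label{eq:scales}
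\delta_n\to0,\qquad\frac{\delta_l}{\delta_{l+1}}\to0,\qquad\delta_1\ge\delta_n^K,\qquad\frac t{\det\delta}\to\tau\in(0,\infty)
\end{equation}
for some constant $K$. The sign $\approx$ means that the difference tends to $0$ in $L^2$ along this sequence.

\underline{Step 1.} {\it Wave packets.}
Let $\phi$ be a chart of $\Xx$ or of $\T^B$ that vanishes at a given point, its center. Let $J_\phi$ be its absolute Jacobian. For $f\in L^2(\R^n)$ put
\[
\iota_\phi f\coloneqq(J_\phi/\det\delta)^{1/2}\,f(\delta^{-1}\phi)
\]
on a small fixed neighborhood of the center, and $\iota_\phi f=0$ elsewhere. The map $\iota_\phi$ is a contraction that preserves inner products in the limit. Up to $\approx$, it does not depend on the neighborhood. All operators applied to packets below are uniformly bounded, except in \eqref{eq:derivative}, so it suffices to check relations $\approx$ for a dense set of $f$.

Call a germ $\Phi$ of a diffeomorphism of $(\R^n,0)$ \emph{triangular} if $\partial_{l'}\Phi_l$ is flat at $0$ whenever $l'>l$. These germs form a group, since their Jacobian matrices are lower triangular modulo the ideal of flat functions. The Jacobian matrix of $y\mapsto\delta^{-1}\Phi(\delta y)$ has entries
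\[
(\delta_{l'}/\delta_l)\,(\partial_{l'}\Phi_l)(\delta y).
\]
For $l'<l$ they tend to $0$ because $\delta_{l'}/\delta_l\to0$. For $l'>l$ they tend to $0$ by flatness, because $\delta_{l'}/\delta_l\le\delta_n^{-K}$. So this map converges in $C^1_{\rm loc}$ to the diagonal part $\Phi_0$ of $d\Phi(0)$, and its inverse converges to $\Phi_0^{-1}$. Taking first $f\in C_c(\R^n)$, we obtain
\begin{equation}\label{eq:change}
\iota_{\Phi\circ\phi}f\approx\iota_\phi\big(|\det\Phi_0|^{1/2}f\circ\Phi_0\big).
\end{equation}
In particular, charts that agree to infinite order give the same packets up to $\approx$.

For a frame $\bb$ at $x$, let $\pi_\bb$ be the chart formed by the coordinates $b_1,\dots,b_n$ in this order, centered at $x$. Let $J_{B'}(x)>0$. By Cramer's rule, each entry of the Jacobian matrix of $\pi_\bb\circ\pi_{B'}^{-1}$ is a quotient of two of the forms in (G2). Hence
\begin{equation}\label{eq:dichotomy}
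\text{each of these entries is either nonzero or flat at }x_{B'} .
\end{equation}
If two frames $\bb,\bb'$ have the same flag, the Jacobian matrix of $\pi_\bb\circ\pi_{\bb'}^{-1}$ is lower triangular at $0$. By \eqref{eq:dichotomy}, this germ is then triangular. We call a chart \emph{adapted} to $z=(x,F)$ if it equals $\Phi\circ\pi_\bb$ with $\Phi$ triangular for one, and hence for every, frame $\bb$ with flag $F$.

At $e_0$ take the ordered centered coordinates. For each vertex $v$, compose them with the germ of a chosen path from $v$ to $e_0$. This gives a chart $\phi_v$, on $\Xx$ if $v$ is a flagged point and on $\T^B$ if $v$ is a cell. We write $\iota_v$ for $\iota_{\phi_v}$. These charts have the following properties.
\begin{enumerate}
\item[(i)] The absolute Jacobian of $\phi_v$ at its center is $\rho(v,e_0)$.
\item[(ii)] The chart $\phi_z$ is adapted to $z$. This follows by induction along the path, since passing through a cell $(\bb,u)$ preserves the form $\Phi\circ\pi_\bb$.
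\item[(iii)] If $z\in e$, then $\phi_z$ and $\phi_e\circ\pi_B$ agree to infinite order at $x$, by (G3).
\end{enumerate}
By (ii), \eqref{eq:change} and (G4), and because different flagged points of the component have different base points,
\begin{equation}\label{eq:freeze}
w_{B,a}\,\iota_zf\approx w_{B,a}(x)\,\iota_zf,\qquad
\langle\iota_zf,\iota_{z'}f'\rangle\to\one_{\{z=z'\}}\langle f,f'\rangle .
\end{equation}

\underline{Step 2.} {\it The Fourier multipliers.}
Let $z=(x,F)$ and $J_B(x)>0$, and consider the chart $\phi=\phi_z\circ\pi_B^{-1}$ of $\T^B$. Put $\Pi=\prod_l|D_l|$ on $\R^n$. We claim that at most one ordering $\bb$ of $B$ has flag $F$ at $x$, and that
\begin{equation}\label{eq:multiplier}
\psi(t\Pi_B)\,\iota_\phi f\approx
\begin{cases}
\iota_e\,\psi\big(\tau\rho(e,e_0)\Pi\big)f&\text{if there is one, and }e=(\bb,x_B),\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Let $\phi^1,\dots,\phi^n$ be the components of $\phi$. For $i\in B$, let $l(i)$ be the least $l$ with $\partial_i\phi^l(x_B)\ne0$, and let $\beta_i=\partial_i\phi^{l(i)}(x_B)$. Then $\partial_i\phi^l$ is flat at $x_B$ for $l<l(i)$. Indeed, write $\phi_z=\Phi\circ\pi_{\bb'}$ as in (ii). For $\Phi=\mathrm{id}$ the assertion is \eqref{eq:dichotomy}. Composition with $\Phi$ multiplies the column $\partial_i\phi$ by an invertible matrix that is lower triangular modulo flat functions. This preserves both $l(i)$ and the flatness of the earlier entries.

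Put $X_i=\delta_{l(i)}D_i$ on $\T^B$ and $Y_i=\beta_iD_{l(i)}$ on $\R^n$. For $f\in C_c^\infty(\R^n)$, the packet $\iota_\phi f$ is supported within distance $O(\delta_n)$ of $x_B$. The chain rule and \eqref{eq:scales} give
\begin{equation}\label{eq:derivative}
X_i\,\iota_\phi f\approx\sum_l\frac{\delta_{l(i)}}{\delta_l}\,(\partial_i\phi^l)\,\iota_\phi D_lf\approx\iota_\phi Y_if .
\end{equation}
Since $(Y_i\pm\ii)C_c^\infty$ is dense in $L^2$, it follows that
\[
(X_i\pm\ii)^{-1}\iota_\phi f\approx\iota_\phi(Y_i\pm\ii)^{-1}f\qquad\text{for all }f\in L^2(\R^n).
\]
Both $X=(X_i)$ and $Y=(Y_i)$ are commuting families of Fourier multipliers. The bounded continuous functions $\omega$ on $\R^B$ with
\begin{equation}\label{eq:calculus}
\omega(X)\,\iota_\phi f\approx\iota_\phi\,\omega(Y)f\qquad\text{for all }f\in L^2(\R^n)
\end{equation}
form a uniformly closed algebra. It contains the functions $(y_i\pm\ii)^{-1}$, and so it contains $C_0(\R^B)$ by the Stone--Weierstrass theorem.

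To prove \eqref{eq:multiplier}, we may assume that the Fourier transform of $f$ has compact support disjoint from the coordinate hyperplanes. Choose $\omega\in C_c((\R\setminus\{0\})^B)$ with $\omega(Y)f=f$. Then $\iota_\phi f\approx\omega(X)\iota_\phi f$, so
\begin{equation}\label{eq:localized}
\psi(t\Pi_B)\,\iota_\phi f\approx\psi\Big(\frac t{\prod_i\delta_{l(i)}}\prod_i|X_i|\Big)\,\omega(X)\,\iota_\phi f .
\end{equation}

By (ii), the differentials of the components of $\phi_z$ define the flag $F$. So an ordering $\bb$ has flag $F$ exactly when the invertible matrix $(\partial_{b_{l'}}\phi^l(x_B))_{l,l'}$ is lower triangular, that is, when $l(b_j)=j$ for all $j$. Such an ordering is unique, and it exists exactly when $i\mapsto l(i)$ is a bijection.

If it is a bijection, then $\prod_i\delta_{l(i)}=\det\delta$. Moreover, $\prod_i|\beta_i|=\rho(e,e_0)$ and $\iota_\phi\approx\iota_e$, by (i) and (iii). The function of $X$ in \eqref{eq:localized} converges uniformly to $\psi(\tau\prod_i|y_i|)\,\omega(y)$, and \eqref{eq:calculus} gives the first case of \eqref{eq:multiplier}.

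Suppose that it is not a bijection. Since $\det d\phi(x_B)\ne0$, there is a bijection $l^*:B\to\{1,\dots,n\}$ with $\partial_i\phi^{l^*(i)}(x_B)\ne0$ for all $i$. Then $l(i)\le l^*(i)$ for all $i$, with strict inequality for some $i$. Hence $\prod_i\delta_{l(i)}=o(\det\delta)$, and $t/\prod_i\delta_{l(i)}\to\infty$. Since $\psi$ has compact support and $\prod_i|y_i|$ is bounded below on $\supp\omega$, the right side of \eqref{eq:localized} is eventually zero. This proves \eqref{eq:multiplier}.

\underline{Step 3.} {\it The action of $S_t$.}
If $J_B(x)=0$, then $x_B\notin K_B$, so $w_{B,a}$ vanishes near $x$ and $R_{B,a}^*\iota_zf\approx0$. If $J_B(x)>0$, then \eqref{eq:freeze} gives $R_{B,a}^*\iota_zf\approx w_{B,a}(x)\,\iota_\phi f$, with $\phi$ as in Step 2.

For a cell $e=(\bb,u)$, the preimage of a small neighborhood of $u$ consists of one sheet for each $z'\in e$, by (G1). Hence (iii) and \eqref{eq:freeze} give
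\begin{equation}\label{eq:R}
R_{B,a}\,\iota_ef\approx\sum_{z'\in e}w_{B,a}(x')\,\iota_{z'}f .
\end{equation}
Combining these facts with \eqref{eq:St}, \eqref{eq:H} and \eqref{eq:multiplier}, we obtain
\begin{equation}\label{eq:intertwine}
S_t\,\iota_zf\approx\sum_{z'}\iota_{z'}\,H_{e_0,\tau\Pi}(z',z)\,f .
\end{equation}
Here the sum is finite, and $H_{e_0,\tau\Pi}(z',z)$ is the Fourier multiplier obtained by substituting $\tau\Pi$ for $\xi$ in \eqref{eq:H}.

For a good cell $e$, define $h_e\in C_c(0,\infty)$ by
\[
h_e(s)\coloneqq\psi(s)\sum_{z,z'\in e}\sum_aw_{B,a}(x)\,w_{B,a}(x')\,H_{e,s}^{q-1}(z',z).
\]
Now let $B$ be the index set of $e_0$. Apply \eqref{eq:multiplier} with $e=e_0$, then \eqref{eq:R}, then \eqref{eq:intertwine} $q-1$ times, and finally \eqref{eq:freeze}. This yields
\begin{equation}\label{eq:packetlimit}
\sum_a\big\langle S_t^{q-1}R_{B,a}\,\psi(t\Pi_B)\,\iota_{e_0}f,\ R_{B,a}\,\iota_{e_0}f\big\rangle\longrightarrow\big\langle h_{e_0}(\tau\Pi)f,f\big\rangle .
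\end{equation}
The same limit holds for an empty good cell, since then $R_{B,a}\iota_{e_0}f\approx0$ and $h_{e_0}=0$.

\underline{Step 4.} {\it Expanding the trace in packets.}
For $\jj\in\N_0^B$ let
\[
\Omega_\jj\coloneqq\{k\in\Z^B:\ 2^{j_i}\le|k_i|<2^{j_i+1}\text{ for all }i\},\qquad\#\Omega_\jj=2^{n+|\jj|}.
\]
For $u\in\T^B$ consider the unit vector
\[
f_{\jj,u}(y)\coloneqq(\#\Omega_\jj)^{-1/2}\sum_{k\in\Omega_\jj}\exp\big(2\pi\ii\,k\cdot(y-u)\big).
\]
The projection onto the frequencies in $\Omega_\jj$ equals $\#\Omega_\jj\int\langle\,\cdot\,,f_{\jj,u}\rangle f_{\jj,u}\,du$. By \eqref{eq:St} and the cyclicity of the trace,
\begin{equation}\label{eq:tracesum}
\tr S_t^q=\sum_B\int_{\T^B}\sum_\jj\#\Omega_\jj\ \Theta_t(\jj,u)\,du,
\end{equation}
where
\[
\Theta_t(\jj,u)\coloneqq\sum_a\big\langle S_t^{q-1}R_{B,a}\,\psi(t\Pi_B)f_{\jj,u},\ R_{B,a}f_{\jj,u}\big\rangle .
\]
These numbers are uniformly bounded. We need only those $\jj$ for which $\psi(t\Pi_B)$ does not vanish on $\Omega_\jj$. For them, $t2^{|\jj|}$ lies in a fixed compact subset of $(0,\infty)$, and $\sum\#\Omega_\jj=O(\Lambda(t))$.

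Fix a small $\eta>0$. Call such a $\jj$ \emph{separated} if all $j_i$, and all $|j_i-j_{i'}|$ with $i\ne i'$, are at least $\eta\log(1/t)$. Since $|\jj|=\log_2(1/t)+O(1)$, the other indices satisfy
\begin{equation}\label{eq:bad}
\sum_{\jj\text{ not separated}}\#\Omega_\jj\le(C\eta+o(1))\Lambda(t).
\end{equation}
For a separated $\jj$, let $\bb=\bb(\jj)$ order $B$ by decreasing $j_i$, and put $\delta_l=2^{-j_{b_l}}$.

Fix $u$ such that $(\bb,u)$ is good for every ordering $\bb$ of $B$. We claim that, uniformly over separated $\jj$ as $t\to0$,
\begin{equation}\label{eq:riemann}
\Theta_t(\jj,u)-\frac1{\#\Omega_\jj}\sum_{k\in\Omega_\jj}h_{(\bb(\jj),u)}\Big(t\prod_i|2\pi k_i|\Big)\longrightarrow0 .
\end{equation}
Any sequence of pairs $(t,\jj)$, with $t\to0$ and $\jj$ separated, has a subsequence along which $\bb$ is constant and \eqref{eq:scales} holds. It suffices to prove \eqref{eq:riemann} along such a subsequence. Put $e_0=(\bb,u)$ and
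\[
\Omega=\{\zeta\in\R^n:1\le|\zeta_l|<2\text{ for all }l\},\qquad
f_0(y)=2^{-n/2}\int_\Omega\exp(2\pi\ii\,y\cdot\zeta)\,d\zeta .
\]
In the ordered coordinates, $(\det\delta)^{1/2}f_{\jj,u}(u+\delta y)$ is a Riemann sum for $f_0(y)$. It converges pointwise, and its norm over the period box centered at $0$ is $1=\|f_0\|$. Hence $f_{\jj,u}\approx\iota_{e_0}f_0$. By \eqref{eq:packetlimit},
\[
\Theta_t(\jj,u)\longrightarrow2^{-n}\int_\Omega h_{e_0}\Big(\tau\prod_l|2\pi\zeta_l|\Big)\,d\zeta .
\]
The second term in \eqref{eq:riemann} is a Riemann sum for the same integral. This proves the claim.

Fix $\bb$, and sum $h_{(\bb,u)}(t\prod_i|2\pi k_i|)$ over the separated blocks $\Omega_\jj$. By symmetry, the blocks with $\bb(\jj)=\bb$ contribute exactly $1/n!$ of this sum. Combine this with \eqref{eq:riemann}, \eqref{eq:bad} and \eqref{eq:divisor}, and let $\eta\to0$. For almost every $u$ we obtain
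\[
\frac1{\Lambda(t)}\sum_\jj\#\Omega_\jj\ \Theta_t(\jj,u)\longrightarrow c_n\sum_{\bb\text{ ordering }B}\int_0^\infty h_{(\bb,u)}(s)\,ds .
\]
The left side is bounded uniformly in $u$ and small $t$. By \eqref{eq:tracesum} and dominated convergence,
\begin{equation}\label{eq:cells}
\lim_{t\to0}\frac{\tr S_t^q}{\Lambda(t)}=c_n\sum_\bb\int_{\T^B}\int_0^\infty h_{(\bb,u)}(s)\,ds\,du<\infty,
\end{equation}
where $\bb$ now runs through all orderings of all sets $B$.

\underline{Step 5.} {\it From cells to flagged points.}
By the area formula, a bounded measurable function $\Psi$ of the edges satisfies
\[
\sum_\bb\int_{\T^B}\sum_{z\in(\bb,u)}\Psi\big(z,(\bb,u)\big)\,du=\int_Z\sum_{e\ni z}J_B(x)\,\Psi(z,e)\,dz .
\]
Apply this to the sum over $z$ in the definition of $h_e$, and substitute $\xi=sJ_B(x)=s\rho(z,e)$. Then $J_B(x)\,ds=d\xi$ and $\psi(s)=\psi(\xi\rho(e,z))$. Also $H_{e,s}=H_{z,\xi}$, because $s\rho(e',e)=\xi\rho(e',z)$ for every cell $e'$. By \eqref{eq:H}, the right side of \eqref{eq:cells} becomes
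\[
c_n\int_Z\int_0^\infty\sum_{z'}H_{z,\xi}(z,z')\,H_{z,\xi}^{q-1}(z',z)\,d\xi\,dz
=c_n\int_Z\int_0^\infty H_{z,\xi}^q(z,z)\,d\xi\,dz .
\]
This is the formula of Lemma \ref{lem:trace}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Antonevich and A. Lebedev, \emph{Functional Differential Equations I. $C^*$-theory}, Longman, 1994.

\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}, Amer. Math. Soc. Transl. (2) 114, 1980.

\bibitem{DTU} D. D\~ung, V. N. Temlyakov and T. Ullrich, \emph{Hyperbolic Cross Approximation}, arXiv:1601.03978.

\bibitem{Ef} S. Efromovich, On nonparametric regression for iid observations in a general setting, Ann. Statist. 24 (1996), 1126--1144.

\bibitem{FM} J. Feldman and C. C. Moore, Ergodic equivalence relations, cohomology, and von Neumann algebras II, Trans. Amer. Math. Soc. 234 (1977), 325--359.

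\bibitem{HFP} B. Hofmann, H.-J. Fischer and R. Plato, A note on the degree of ill-posedness for mixed differentiation on the $d$-dimensional unit cube, arXiv:2303.14473.

\bibitem{JMZ} B. Jessen, J. Marcinkiewicz and A. Zygmund, Note on the differentiability of multiple integrals, Fund. Math. 25 (1935), 217--234.

\bibitem{John} F. John, The Dirichlet problem for a hyperbolic equation, Amer. J. Math. 63 (1941), 141--154.

\bibitem{KN} A. I. Karol' and A. I. Nazarov, Small ball probabilities for smooth Gaussian fields and tensor products of compact operators, arXiv:1009.4412.

\bibitem{KNN} A. Karol', A. Nazarov and Ya. Nikitin, Small ball probabilities for Gaussian random fields and tensor products of compact operators, Trans. Amer. Math. Soc. 360 (2008), 1443--1474.

\bibitem{Krein} M. G. Krein, Determination of the density of a nonhomogeneous symmetric string from its frequency spectrum, Dokl. Akad. Nauk SSSR 76 (1951), 345--348.

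\bibitem{Le} H. V. L\^e, Estimating conditional expectation, arXiv:2608.09561.

\bibitem{Lin} Y. Lin, Tensor product space ANOVA models, Ann. Statist. 28 (2000), 734--755.

\bibitem{NP} A. Nazarov and Yu. Petrova, $L_2$-small ball asymptotics for Gaussian random functions: a survey, arXiv:2305.08927.

\bibitem{Pinsker} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980), 120--133.

\bibitem{Ras} N. V. Rastegaev, On spectral asymptotics of the tensor product of operators with almost regular marginal asymptotics, St. Petersburg Math. J. 29 (2018), 1007--1029.

\bibitem{RT} G. Rozenblum and G. Tashchiyan, Spectral estimates and asymptotics for integral operators on singular sets, J. Math. Sci. 268 (2022), 493--508.

\bibitem{Simon} B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, J. Funct. Anal. 28 (1978), 377--385.

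\bibitem{VI} V. Vapnik and R. Izmailov, V-matrix method of solving statistical inference problems, J. Mach. Learn. Res. 16 (2015), 1683--1730.

\end{thebibliography}
\end{document}
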